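\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\FF}{\mathrm{FF}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title[A sharp near-field separation law]{A Sharp Separation Law for Near-Field Super-Resolution by Total Variation}
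\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Daei, Fodor, and Skoglund gave a sufficient condition for total-variation (TV) minimization to recover near-field point sources with continuous angles and gridded ranges. We determine, up to constants, the worst-case range-angle separation that this recovery requires. The setting is a large uniform linear array with at most half-wavelength spacing, observing a fixed sector in the Fresnel regime with Fresnel number $F$. For $L$ sources with arbitrary complex amplitudes and arbitrary grids of $N_d$ ranges, $L,N_d\ge2$, the threshold is of order
\[
L_*\min\{N_d,L_*^{1/2}\}\quad\text{resolution cells},\qquad L_*=\min\{L,F^{1/2}\}.
\]
With unrestricted ranges it is of order $L_*^{3/2}$. The lower bound comes from a lattice of sources whose data are reproduced exactly, at smaller total variation, on one distant range bin. We also prove that all scenes with separation a constant times $L_*^{3/2-\varepsilon}$, where $\varepsilon=10^{-7}$, are stably distinguishable from one another. Thus, unlike in the far field, TV minimization needs polynomially more separation than stable identification does.
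\end{abstract}

\maketitle

\section{Introduction}

\subsection{How far apart must near-field sources be?}

In the far field, a separation of a few resolution cells lets TV minimization recover any number of point sources \cite{CFG}. Below one cell, no method is stable uniformly in the number of sources \cite{Moitra}. The convex program therefore needs the same separation as the inverse problem itself, up to a constant.

In the near field, a source has a range as well as a bearing, and its response along the array is a chirp. Daei, Fodor, and Skoglund \cite{DFS} study TV minimization in this setting, with ranges on a finite grid. Their criterion, quadratic-phase aperture certification (QPAC), bounds pairwise interactions by quadratic exponential sums and then adds the absolute values of those bounds. They assert no converse, and they expect that better envelopes will give sharper certificates. This raises the question we answer:
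\begin{quote}
What is the least range-angle separation that any certificate could guarantee to be sufficient, and is the limit imposed by the data or by the convex program?
\end{quote}

\subsection{Slow decay and the exponent $3/2$}

Measure distance in resolution cells, in both angle and curvature. Two sources at distance $\rho$ can have coherence of order $\rho^{-1/2}$. For $L$ sources with separation $\Delta$, multiplying the largest interaction by $L-1$, as the interpolation budget of \cite{DFS} does, leads with a fixed smooth taper to the requirement $\Delta\gtrsim L^2$. Summing the interactions by distance gives $L^{3/4}\Delta^{-1/2}$, and hence the requirement $\Delta\gtrsim L^{3/2}$.

This second estimate still ignores every phase, so one might expect to improve it. The classical obstruction points the same way. A Dirac comb \cite{DS}, which in optics is a self-imaging Talbot grating \cite{Berry}, uses two ranges and produces failure at separation of order $L$. We show that the exponent $3/2$ is nevertheless optimal for TV minimization.

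\subsection{Why a lattice defeats total variation}

A source at curvature $R$ is a superposition of plane waves of amplitude about $R^{-1/2}$, spread over about $R$ angular cells. Imitating it from the far field costs about $R^{1/2}$ in total variation.

Now arrange $L$ sources with equal steps in range and in cross-range. Their plane waves interfere and concentrate in Bragg directions, as for a crystal. With suitable amplitudes, imitating the entire lattice still costs about $R^{1/2}$, while its own total variation is of order $L$. Recovery fails when $R$ is a small multiple of $L^2$. The sources fill a square of $R\times R$ cells, so their separation is of order $R/L^{1/2}\asymp L^{3/2}$.

\subsection{Cancellation between sources}

The competing far-field measure need not be separated. If both scenes are required to be separated, cancellation between interactions becomes unavoidable. We prove that the matrix of Fresnel phases between two well-spaced planar sets has a smaller norm than its absolute value allows, by a fixed power. No randomness or arithmetic structure is assumed. This gives stable identification at a separation where TV minimization already fails.

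\subsection{Comparison with related work}

Apart from \cite{DFS}, the closest result is due to Borcea and Kocyigit \cite[Theorem~3.3]{BK}. For a planar array and sources on a grid, they use cumulative coherence to show that a mesh of order $L^{2/3}$ resolution cells suffices for $\ell^1$ recovery. Our count $L^{3/2}$ is the linear-array version of theirs. Poon, Keriven, and Peyr\'e \cite{PKP} give general sufficient conditions for off-grid recovery in terms of separation in the Fisher metric. For our kernel that metric is equivalent to the distance used below. Convex formulations with continuous range, or continuous chirp rate, appear in \cite{DFS2,YX}.

Our sufficient condition combines known tools: the Hermite certificate of \cite{CFG,PKP}, the gauge of \cite{DFS}, and the counting of \cite{BK}. The main new results are the matching lower bound and the stability theorem. We know of no earlier example in which near-field TV recovery fails at a separation superlinear in $L$. The example rests on two classical physical ideas, Bragg diffraction and the angular spectrum \cite{Goodman}.

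Bourgain, Dilworth, Ford, Konyagin, and Kutzarova \cite{BDFKK} beat the coherence bound by a small power for chirps over a finite field, using specially designed parameter sets. Our stability theorem has a similar purpose, but concerns arbitrary separated real parameters. Its proof starts from the moment amplification in Vinogradov's method and uses almost orthogonality in the manner of Hal\'asz and Montgomery; see \cite[Chapters~8 and~9]{IK}.

\subsection{Contributions and organization}

Under the standing assumptions of Section~\ref{sec:model}, we prove the following.
\begin{enumerate}
\item The worst-case separation threshold for TV recovery is determined up to constants, jointly in the number of sources, the number of range bins, and the Fresnel number. The sufficient condition also holds for continuous ranges.
\item A lattice attains the threshold on a grid that includes one sufficiently distant bin. It remains a counterexample for exact spherical phases.
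\item Separated scenes are stably identifiable at a separation smaller by a fixed, very small power.
\end{enumerate}
Section~\ref{sec:results} states the results. Section~\ref{sec:sums} gives the quadratic-sum estimates, Section~\ref{sec:lattice} analyzes the lattice, and Section~\ref{sec:discussion} discusses scope. The appendices contain the remaining proofs.

\paragraph{Notation and conventions.}
We write $e(z)=\exp(2\pi\ii z)$. Distances in $\R^2$ are Euclidean, and a set is $\Delta$-separated if distinct points are at distance at least $\Delta$. Matrix norms are $\ell^2$ operator norms. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the sector parameter $\alpha$ below unless otherwise indicated.

\section{Models and main results}\label{sec:results}

\subsection{The Fresnel model in phase coordinates}\label{sec:model}

The array has $N$ sensors with spacing $d\le\lambda/2$, where $\lambda$ is the wavelength. Put $D=Nd$ and $u_n=n/N$ for $0\le n<N$. Ranges satisfy $r\ge r_{\min}$, and bearings lie in
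\[
\Theta=\{\theta\in(0,\pi):|\cos\theta|\le\sigma\},\qquad 0<\sigma<1.
\]
Set
\[
\alpha=\frac{\sigma d}{\lambda}\in(0,\tfrac12),\qquad
X=\frac D\lambda\in[\alpha N,N/2],\qquad
F=\frac{D^2}{2\lambda r_{\min}}.
\]
Throughout the paper we assume
\begin{equation}\label{eq:standing}
N\ge N_0(\alpha),\qquad 1\le F\le X^{1/2},
\end{equation}
with $N_0(\alpha)$ sufficiently large. The upper bound on $F$ says that $r_{\min}\ge\frac12(D^3/\lambda)^{1/2}$. Up to a constant, this is the usual inner boundary of the Fresnel region.

We identify a source $(r,\theta)$ with its phase coordinates
\[
p=(x,t)=\Bigl(X\cos\theta,\ \frac{D^2\sin^2\theta}{2\lambda r}\Bigr)
\in\Omega:=[-\alpha N,\alpha N]\times[0,F].
\]
One unit of either coordinate changes the phase by one cycle across the aperture; this is our resolution cell. The Fresnel atom of \cite{DFS} and the measurement operator become
\[
\ba_p[n]=e(xu_n-tu_n^2),\qquad \cF\nu=\int_\Omega\ba_p\,d\nu(p).
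\]
A \emph{scene} is a finitely supported complex measure on $\Omega$. It is $\Delta$-separated if its support is. A \emph{grid} is a finite set $\mathcal R\subset[r_{\min},\infty)$. For a scene $\nu_\star$ on $\mathcal R\times\Theta$, the semi-discrete program of \cite{DFS} is
\begin{equation}\label{eq:tv}
\min\|\nu\|_{\TV}\quad\text{subject to}\quad
\cF\nu=\cF\nu_\star,\quad \operatorname{supp}\nu\subset\mathcal R\times\Theta.
\end{equation}
The \emph{continuous program} allows all complex measures on $\Omega$.

\subsection{The separation threshold}

\begin{defn}
Let $\Delta_{\TV}(L,N_d)$ be the infimum of all $\Delta\ge1$ with the following property. On every grid with at most $N_d$ ranges, every $\Delta$-separated scene with at most $L$ sources is the unique solution of \eqref{eq:tv}.
\end{defn}

Write $L_*=\min\{L,F^{1/2}\}$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:standing}. For all integers $L,N_d\ge2$,
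\[
c\,L_*\min\{N_d,L_*^{1/2}\}\le\Delta_{\TV}(L,N_d)\le C\,L_*\min\{N_d,L_*^{1/2}\}.
\]
The separation on the right also guarantees unique recovery by the continuous program. In particular, that program recovers every $CL_*^{3/2}$-separated scene with at most $L$ sources, whatever their ranges.
\end{thm}

Thus the worst-case requirement grows linearly with the number of bins until there are about $L_*^{1/2}$ of them. Sources on one bearing, as in the second example of \cite{DFS}, have their own threshold.

\begin{cor}\label{cor:ray}
Assume \eqref{eq:standing} and $L\ge2$. If the definition of $\Delta_{\TV}$ is restricted to scenes on a common bearing, and all finite grids are allowed, then the threshold lies between $cL_*$ and $CL_*$.
\end{cor}

\subsection{The extremal lattice}

Fix $1\le R\le F$ and integers $m,k\ge1$. Let $S(R,m,k)$ consist of the $(2m-1)(2k-1)$ sources $(r_l,\theta_{jl})$ given by
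\begin{equation}\label{eq:lattice}
r_l=\frac{D^2}{2\lambda R}\Bigl(2+\frac lk\Bigr),\qquad
r_l\cos\theta_{jl}=\frac{jD}{2m},\qquad |j|<m,\quad |l|<k.
\end{equation}

\begin{thm}\label{thm:lattice}
Assume \eqref{eq:standing}. The sources of $S(R,m,k)$ are admissible, and their mutual distances are at least $R/(9\max\{m,k\})-1$. There is a scene $\nu_\star$ with exactly this support such that, for every sufficiently large finite range $r_{\rm far}$, some measure $\nu'$ on $\{r_{\rm far}\}\times\Theta$ satisfies
\begin{equation}\label{eq:cheap}
\cF\nu'=\cF\nu_\star,\qquad
\|\nu'\|_{\TV}\le C\Bigl(\frac{R^{1/2}}{mk}+R^{-1/2}\Bigr)\|\nu_\star\|_{\TV}.
\end{equation}
The same holds when $\cF$ is defined with the spherical-wave atoms
\begin{equation}\label{eq:sph}
\ba^{\rm sph}_{r,\theta}[n]=e\Bigl(\bigl(r-\sqrt{r^2-2rDu_n\cos\theta+D^2u_n^2}\,\bigr)/\lambda\Bigr).
\end{equation}
\end{thm}

When the factor in \eqref{eq:cheap} is below one, $\nu_\star$ is not a TV minimizer on the grid $\{r_l\}\cup\{r_{\rm far}\}$. No choice of taper, cell cover, or quadratic-sum estimate can then make QPAC certify a class containing this support. Remark~\ref{rem:window} gives a variant with no distant bin.

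\subsection{Stable identification below the threshold}

Let $\nu,\nu'$ be two $\Delta$-separated scenes. Pair a source of $\nu$ with a source of $\nu'$ when their distance is less than $\Delta/2$. Each source has at most one partner. Pair each remaining source with a source of amplitude zero at the same location. With this indexing, write $\nu=\sum_jc_j\delta_{p_j}$ and $\nu'=\sum_jc_j'\delta_{p_j'}$, and set
\begin{equation}\label{eq:err}
\err(\nu,\nu')^2=\sum_jE_j^2,\qquad
E_j=|c_j-c_j'|+|c_j'|\min\{1,|p_j-p_j'|\}.
\end{equation}
This quantity vanishes only when $\nu=\nu'$. From now on, $\varepsilon=10^{-7}$.

\begin{thm}\label{thm:stable}
Assume \eqref{eq:standing}. There is a constant $C_0$ such that, if $\Delta\ge C_0L_*^{3/2-\varepsilon}$, any two $\Delta$-separated scenes in $\Omega$ with at most $L$ sources each satisfy
\[
\err(\nu,\nu')\le CN^{-1/2}\|\cF\nu-\cF\nu'\|_2.
\]
\end{thm}

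The union of the two supports need not be separated. Hence any scene in this class that fits noisy data to within the noise level has error at most a constant times the root-mean-square noise.

\begin{cor}\label{cor:gap}
Assume \eqref{eq:standing} and $L_0(\alpha)\le L\le F^{1/2}$, with $L_0(\alpha)$ sufficiently large. There is a $C_0L^{3/2-\varepsilon}$-separated scene $\nu_\star$ with at most $L$ sources, on a grid of at most $L^{1/2}$ ranges, for which every solution $\widehat\nu$ of \eqref{eq:tv} satisfies
\[
\|\widehat\nu\|_{\TV}\le CL^{-\varepsilon/2}\|\nu_\star\|_{\TV}.
\]
\end{cor}

Theorem~\ref{thm:main} and both corollaries are proved in Appendix~\ref{app:tv}. Theorem~\ref{thm:stable} is proved in Appendix~\ref{app:stable}.

\section{Quadratic-sum estimates and kernel localization}\label{sec:sums}

\subsection{Scalar sums}

For $h\in C_c^\infty(0,1)$ and $z=(x,t)$, define
\[
J_h(z)=\frac1N\sum_{n=0}^{N-1}h(u_n)e(-xu_n+tu_n^2).
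\]
The relevant phase and decay profile are
\[
\Phi(x,t)=-\frac{x^2}{4t},\qquad \kappa(\rho)=\rho^{-1/2}(1+\rho/F)^{-2}.
\]

\begin{lem}\label{lem:scalar}
Let $0\ne z=(x,t)\in\Omega-\Omega$. Then
\begin{align}
|J_h(z)|&\le C_h|z|^{-3} &&\text{if }|x|\ge4|t|,\label{eq:nonstat}\\
J_h(z)&=\frac{e^{\ii\pi\sgn(t)/4}}{|2t|^{1/2}}\,h\Bigl(\frac{x}{2t}\Bigr)e(\Phi(z))+O_h(|t|^{-3/2})
&&\text{if }|t|\ge1.\label{eq:stat}
\end{align}
In all cases, $|J_h(z)|\le C_h\kappa(|z|)$.
\end{lem}

\begin{proof}
Put $I_h(x,t)=\int h(u)e(-xu+tu^2)\,du$. Poisson summation gives $J_h(z)=\sum_{l\in\Z}I_h(x+lN,t)$. If $|x|\ge4|t|$, three integrations by parts give $|I_h(x,t)|\le C_h|x|^{-3}$. For $l\ne0$ we have $|x+lN|\ge(1-2\alpha)|l|N\ge4F$. These terms therefore total $O_h(N^{-3})=O_h(|z|^{-3})$. This proves \eqref{eq:nonstat}.

Completing the square and applying Parseval's identity gives
\[
I_h(x,t)=\frac{e^{\ii\pi\sgn(t)/4}}{|2t|^{1/2}}\,e(\Phi(z))
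\int\widehat h(\xi)\,e\Bigl(\frac{\xi x}{2t}-\frac{\xi^2}{4t}\Bigr)d\xi.
\]
Using $e(-\xi^2/4t)=1+O(\xi^2/|t|)$ proves \eqref{eq:stat}.

The last assertion is trivial for $|z|\le5$. For $|z|>5$, either \eqref{eq:nonstat} applies, or $|z|\le5|t|\le5F$ and \eqref{eq:stat} applies.
\end{proof}

\subsection{The gauged kernel}

Fix a nonnegative $w\in C_c^\infty(0,1)$ with integral one. Put
\[
w_n=\frac{w(u_n)}{\sum_lw(u_l)}\le\frac CN,\qquad
\langle\mathbf f,\mathbf g\rangle_w=\sum_nw_n\overline{f_n}g_n.
\]
Let $\gamma_n=(u_n,-u_n^2)$ and $\bar\gamma=\sum_nw_n\gamma_n$. The gauged kernel is
\[
K(z)=\sum_nw_ne\bigl(-z\cdot(\gamma_n-\bar\gamma)\bigr),
\qquad |K(q-p)|=|\langle\ba_q,\ba_p\rangle_w|.
\]

\begin{lem}\label{lem:kernel}
We have $K(0)=1$, $\nabla K(0)=0$, and $-\nabla^2K(0)\succeq c\,\mathbf I_2$. On $\Omega-\Omega$, the kernel and its derivatives of order at most three are bounded by $C\min\{1,\kappa(|z|)\}$, and
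\begin{equation}\label{eq:peak}
|K(z)|\le1-c\min\{1,|z|^2\}.
\end{equation}
\end{lem}

\begin{proof}
The first two identities follow from the definition. Each derivative in question is a combination, with bounded coefficients, of the sums $J_h$ with $h(u)=u^lw(u)$ and $l\le6$. Lemma~\ref{lem:scalar} gives the derivative bounds.

As $N\to\infty$, $K$ and its derivatives converge locally uniformly. The limit $K_\infty$ is the Fourier transform of the centered law of $(U,-U^2)$, where $U$ has density $w$. Every nonzero linear combination of $U$ and $U^2$ has a nonatomic law. Hence the covariance is positive definite, and $|K_\infty(z)|<1$ for $z\ne0$. This gives the Hessian bound. Inequality \eqref{eq:peak} follows from Taylor's formula near zero, from the decay bound for large $|z|$, and from uniform convergence on the remaining annulus.
\end{proof}

\subsection{A bilinear estimate for separated sets}

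The matrix in the next statement has $O(T^{1/2})$ rows and columns. Taking absolute values would therefore give the bound $O(T^{1/2})$.

\begin{prop}\label{prop:bilinear}
Let $T\ge1$. Let $U,U'\subset[-100,100]^2$ be axis-parallel unit squares such that $|t-s|\ge1$ whenever $(x,t)\in U$ and $(y,s)\in U'$. If $A\subset U$ and $B\subset U'$ are $T^{-1/4}$-separated, then
\[
\bigl\|\bigl(e(T\Phi(a-b))\bigr)_{a\in A,\,b\in B}\bigr\|\le CT^{1/2-\varepsilon},
\]
with an absolute constant $C$.
\end{prop}

The proof is in Appendix~\ref{app:bilinear}.

\section{Plane-wave expansion and the lattice construction}\label{sec:lattice}

\subsection{The far-field cost of a near-field source}

For $\mathbf y\in\C^N$, define
\[
\|\mathbf y\|_{\FF}=\min\Bigl\{\|\mu\|_{\TV}:\ \mathbf y=\int_{-\alpha N}^{\alpha N}\ba_{(\xi,0)}\,d\mu(\xi)\Bigr\}.
\]
This is a norm, because the Vandermonde vectors $\ba_{(\xi,0)}$ span $\C^N$. The angular spectrum of a source $p=(x,t)$ with $t>0$ is
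\[
G_p(\xi)=e^{-\ii\pi/4}(2t)^{-1/2}e\Bigl(\frac{(\xi-x)^2}{4t}\Bigr).
\]

Since the sector covers only part of the frequency circle, a vector that is small in $\ell^2$ can have a very large far-field norm. To obtain exact equality of data, we estimate every error in $\|\cdot\|_{\FF}$ itself.

\begin{lem}\label{lem:plane}
There are constants $W,\varrho\ge1$ with the following property. Let $1\le R\le F$, $|x|\le R$, and $R/3\le t\le R$. Then $WR\le\alpha N/2$, and $p=(x,t)$ satisfies
\begin{equation}\label{eq:plane}
\Bigl\|\ba_p-\int_{-WR}^{WR}G_p(\xi)\,\ba_{(\xi,0)}\,d\xi\Bigr\|_{\FF}\le CR^{-1/2}.
\end{equation}
If $g$ is holomorphic near the disc $|u|\le\varrho$, then
\begin{equation}\label{eq:mult}
\bigl\|\bigl(g(u_n)\ba_p[n]\bigr)_n\bigr\|_{\FF}\le CR^{1/2}\max_{|u|\le\varrho}|g(u)|.
\end{equation}
\end{lem}

The proof, by contour deformation, is in Appendix~\ref{app:plane}.

\subsection{Proof of Theorem~\ref{thm:lattice}}

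\paragraph{Geometry:}
Set
\[
t_l=\frac{R}{2+l/k}\in(R/3,R),\qquad x_{jl}=\frac{jt_l}{m},\qquad p^0_{jl}=(x_{jl},t_l).
\]
We have $r_l\ge r_{\min}$ and $|x_{jl}|\le R\le\alpha N$, so the sources are admissible. Their phase coordinates are
\[
p_{jl}=(x_{jl},\,t_l-\tau_{jl}),\qquad
0\le\tau_{jl}=\frac{t_lx_{jl}^2}{X^2}\le\frac{R^3}{X^2}\le\frac1R,
\]
where the last step uses \eqref{eq:standing}. Points $p^0_{jl}$ with equal $l$ are at least $R/(3m)$ apart. Those with different $l$ are at least $R/(9k)$ apart. The separation claim follows.

\paragraph{Bragg interference:}
The two-dimensional Fej\'er kernel is
\[
\Psi(s_1,s_2)=\sum_{|j|<m,\ |l|<k}f_{jl}\,e(js_1+ls_2),\qquad
f_{jl}=\Bigl(1-\frac{|j|}m\Bigr)\Bigl(1-\frac{|l|}k\Bigr).
\]
It is nonnegative, has mean one on $[0,1]^2$, and satisfies $\sum f_{jl}=mk$. For $\phi\in[0,1]^2$, choose the amplitudes
\[
c_{jl}=f_{jl}\,(t_l/R)^{1/2}\,e\Bigl(j\phi_1+l\phi_2-\frac{x_{jl}^2}{4t_l}\Bigr).
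\]
They are nonzero, and $\|\mathbf c\|_1\ge mk/\sqrt3$. The identity
\[
\frac{(\xi-x_{jl})^2}{4t_l}-\frac{x_{jl}^2}{4t_l}
=\frac{\xi^2}{2R}-j\,\frac{\xi}{2m}+l\,\frac{\xi^2}{4Rk}
\]
shows that the remaining phase is affine in $(j,l)$. Therefore
\[
\Bigl|\sum_{j,l}c_{jl}G_{p^0_{jl}}(\xi)\Bigr|
=(2R)^{-1/2}\,\Psi\Bigl(\phi_1-\frac{\xi}{2m},\ \phi_2+\frac{\xi^2}{4Rk}\Bigr).
\]
The integral of this expression over $|\xi|\le WR$ has mean $W(2R)^{1/2}$ as $\phi$ varies. Fix a $\phi$ for which it is at most its mean. By \eqref{eq:plane},
\begin{equation}\label{eq:flat}
\Bigl\|\sum_{j,l}c_{jl}\ba_{p^0_{jl}}\Bigr\|_{\FF}
\le C\Bigl(\frac{R^{1/2}}{mk}+R^{-1/2}\Bigr)\|\mathbf c\|_1.
\end{equation}

\paragraph{The physical atoms:}
The Fresnel atom at $p_{jl}$ is $\ba_{p^0_{jl}}[n]\,(1+g(u_n))$ with $g(u)=e(\tau_{jl}u^2)-1$. This function is $O(1/R)$ on $|u|\le\varrho$.

For the spherical atom, the expression under the square root in \eqref{eq:sph} is $r_l^2+D^2(u^2-ju/m)$. Since $D/r_l=2t_l/X\le2X^{-1/2}$ is small, the square root is holomorphic near $|u|\le\varrho$. On that disc, Taylor expansion gives the phase
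\[
x_{jl}u-t_lu^2+O\Bigl(\frac{D^4}{\lambda r_l^3}\Bigr),\qquad
\frac{D^4}{\lambda r_l^3}=\frac{8t_l^3}{X^2}\le\frac8R.
\]
So the spherical atom has the same form, again with $g=O(1/R)$.

In both models, \eqref{eq:mult} shows that the physical atom differs from $\ba_{p^0_{jl}}$ by $O(R^{-1/2})$ in $\|\cdot\|_{\FF}$. Hence the data of $\nu_\star=\sum c_{jl}\delta_{p_{jl}}$ also obey the bound \eqref{eq:flat}.

\paragraph{A finite distant bin:}
The norm dual to $\|\cdot\|_{\FF}$ is
\[
\boldsymbol\zeta\mapsto\max_{|\xi|\le\alpha N}\Bigl|\sum_n\zeta_ne(\xi u_n)\Bigr|.
\]
Keep the array fixed and let $r\to\infty$. In either model, the atoms at range $r$ converge to the plane waves uniformly in $\theta$. As $\C^N$ is finite dimensional, for large $r$ the corresponding maximum over the bin $r$ is at least half this dual norm, for all $\boldsymbol\zeta$. By duality, every $\mathbf y$ is then the data of a measure on that bin with total variation at most $2\|\mathbf y\|_{\FF}$. This proves \eqref{eq:cheap}. \qed

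\begin{rem}[A bounded range window]\label{rem:window}
In the Fresnel model the distant bin can be avoided if the number of bins is unrestricted. Let $t_*=(1-\sigma^2)F/2$ and suppose $R\le t_*$. Translate the points $p^0_{jl}$, and the far-field measure supplied by \eqref{eq:flat}, by $(0,t_*)$. Both data vectors are multiplied by $e(-t_*u_n^2)$, so they remain equal. All ranges now lie in $[r_{\min},2r_{\min}/(1-\sigma^2)]$. By Carath\'eodory's theorem the competing measure can be taken finitely supported. The parameter choice in Appendix~\ref{app:tv} then gives the lower bound $cL_*^{3/2}$ for finite grids in this window, with $c$ depending also on $\sigma$.
\end{rem}

\begin{rem}[Equal magnitudes]
Suppose $\|\nu'\|_{\TV}<\|\nu_\star\|_{\TV}$, and let $\widetilde\nu$ have the same support and phases as $\nu_\star$. For small $s>0$, the measure $\widetilde\nu+s(\nu'-\nu_\star)$ has the same data as $\widetilde\nu$ and smaller norm. So recovery also fails when all sources have equal magnitude.
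\end{rem}

\section{Discussion}\label{sec:discussion}

For guarantees stated in terms of separation, source count, and bin count, Theorem~\ref{thm:main} leaves only constants to improve. A fixed smooth taper and a sum of absolute interactions already reach the limit of TV minimization. Finer estimates such as those of \cite{DFS} remain useful for particular supports and grids, which a worst-case threshold does not describe. Our constants are not optimized for small arrays.

Theorem~\ref{thm:stable} shows that the exponent $3/2$ is not a limitation of the data. The proved gap is asymptotic and numerically tiny, and we give no efficient algorithm that attains it. The optimal exponent for stable identification is not determined here. Theorem~\ref{thm:lattice} covers spherical phases, whereas the recovery and stability guarantees are proved only for the Fresnel model.

\appendix

\section{Hermite interpolation and proof of the separation law}\label{app:tv}

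\subsection{A two-parameter certificate}

For a finite set $S=\{p_j\}\subset\Omega$, put
\[
\Pi(S)=\max_j\sum_{i\ne j}\kappa(|p_i-p_j|).
\]

\begin{prop}\label{prop:certificate}
If $\Pi(S)$ is below a sufficiently small constant, every scene supported on $S$ is the unique solution of the continuous program.
\end{prop}

\begin{proof}
Write $\Pi=\Pi(S)$. Given unimodular numbers $v_j$, set $\widetilde v_j=e(p_j\cdot\bar\gamma)v_j$. We seek
\[
P(q)=\sum_j\bigl(\beta_jK(q-p_j)+\boldsymbol\eta_j\cdot\nabla K(q-p_j)\bigr),
\qquad \beta_j\in\C,\quad\boldsymbol\eta_j\in\C^2,
\]
with $P(p_j)=\widetilde v_j$ and $\nabla P(p_j)=0$. By Lemma~\ref{lem:kernel}, the diagonal blocks $\operatorname{diag}(1,\nabla^2K(0))$ of this system have bounded inverses. The off-diagonal absolute row sums are at most $C\Pi$. A Neumann series in the maximum norm gives a solution with
\[
|\beta_j-\widetilde v_j|+|\boldsymbol\eta_j|\le C\Pi.
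\]

Let $\Omega_j$ be the convex set of points of $\Omega$ for which $p_j$ is a nearest point of $S$. On $\Omega_j$ we have $|q-p_i|\ge|p_j-p_i|/2$. Also, $\kappa$ is decreasing and $\kappa(\rho/2)\le6\kappa(\rho)$. Therefore $P-\widetilde v_jK(\cdot-p_j)$ and its derivatives of order at most two are $O(\Pi)$ on $\Omega_j$. This difference and its gradient vanish at $p_j$. Taylor's formula and \eqref{eq:peak} give
\[
|P(q)|\le1-(c-C\Pi)\min\{1,|q-p_j|^2\},\qquad q\in\Omega_j.
\]
Thus $Q(q)=e(-q\cdot\bar\gamma)P(q)$ satisfies $Q(p_j)=v_j$ and $|Q|<1$ on $\Omega\setminus S$. It is a linear combination of the functions $q\mapsto\overline{\ba_q[n]}$.

Take the $v_j$ to be the phases of a scene $\nu_\star$ on $S$. If $\cF\nu=\cF\nu_\star$, then
\[
\|\nu_\star\|_{\TV}=\operatorname{Re}\int\overline Q\,d\nu\le\int|Q|\,d|\nu|\le\|\nu\|_{\TV}.
\]
Equality forces $\nu$ to be supported on $S$. In that case, pairing $\nu-\nu_\star$ with the certificate for its own phases gives $\|\nu-\nu_\star\|_{\TV}=0$.
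\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound:}
Let $S$ be $\Delta$-separated, with at most $L$ points on at most $N_d$ ranges. A fixed range is a graph $t=\tau(1-x^2/X^2)$ with $\tau\le F$, whose slope is at most $2F/X\le2$ in modulus. For $\rho\ge\Delta$, a disc of radius $2\rho$ therefore contains at most
\[
C\min\{L,\ (\rho/\Delta)^2,\ N_d\,\rho/\Delta\}
\]
points of $S$. Multiply by $\kappa(\rho)$ and sum over $\rho=2^l\Delta$, $l\ge0$. The resulting geometric sums give
\begin{equation}\label{eq:potential}
\Pi(S)\le C\min\Bigl\{\Bigl(\frac{L^{3/2}}{\Delta}\Bigr)^{1/2},\
\Bigl(\frac{F^{3/4}}{\Delta}\Bigr)^{2},\
\Bigl(\frac{LN_d}{\Delta}\Bigr)^{1/2},\
\frac{F^{1/2}N_d}{\Delta}\Bigr\}.
\end{equation}
The first two bounds do not use the restriction on ranges. Since
\[
L_*\min\{N_d,L_*^{1/2}\}=\min\{L^{3/2},F^{3/4},LN_d,F^{1/2}N_d\},
\]
Proposition~\ref{prop:certificate} proves the assertions about the continuous program. Uniqueness there implies uniqueness in \eqref{eq:tv}.

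\paragraph{Lower bound:}
Because $\Delta_{\TV}\ge1$, we may assume that $L_*$ exceeds a large constant. Choose
\[
k=\bigl\lfloor\tfrac12\min\{N_d,L_*^{1/2}\}\bigr\rfloor,\qquad
m=\Bigl\lfloor\frac{L_*}{4k}\Bigr\rfloor,\qquad R=c_1L_*^2,
\]
with $0<c_1<1$. Then $m\ge k\ge1$ and $L_*/8\le mk\le L_*/4$. The lattice has at most $L$ sources. Including the distant bin, the grid has $2k\le N_d$ ranges.

The factor in \eqref{eq:cheap} is at most $C(8c_1^{1/2}+c_1^{-1/2}L_*^{-1})$. Choose $c_1$ small, and then $L_*$ large. This factor is then below one, and $1\le R\le F$. Recovery fails, so
\[
2\Delta_{\TV}\ge\Delta_{\TV}+1\ge\frac{R}{9m}\ge\frac{4c_1}{9}L_*k
\ge\frac{c_1}{9}L_*\min\{N_d,L_*^{1/2}\}.
\]
This completes the proof. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ray}]
A common bearing is a line $x=\text{const}$. The count behind \eqref{eq:potential} therefore holds with $N_d$ replaced by one, which gives the upper bound. For the lower bound, repeat the preceding argument with $m=1$, $k=\lfloor L_*/2\rfloor$, and $R=c_1L_*^2$. All sources have bearing $\pi/2$, and $R/(9k)\ge cL_*$.
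\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $m=k=\lfloor L^{1/2}/2\rfloor$ and $R=9(C_0+1)L^{2-\varepsilon}$. For large $L$ we have $R\le L^2\le F$. Theorem~\ref{thm:lattice} gives the required separation and bin count, and the factor in \eqref{eq:cheap} is $O(L^{-\varepsilon/2})$.
\end{proof}

\section{Proof of the bilinear estimate}\label{app:bilinear}

\subsection{Overview and parameters}

If the matrix had large norm, many sums of its column phases would correlate with one fixed sequence on $A$. We first find many such sums that nearly agree on a very small square. Almost orthogonality then extends their agreement to a much larger square at little cost. This is impossible, because on the larger square each sum determines its poles.

Write $\osc_VP=\sup_VP-\inf_VP$. We use the polynomial van der Corput estimate, in a form obtained by rescaling \cite[Proposition~2.1]{SW}. For a real polynomial $P$ of degree at most $g$ in two variables and a square $V$,
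\begin{equation}\label{eq:vdc}
\Bigl|\frac1{|V|}\int_Ve(P)\Bigr|\le C_g(\osc_VP)^{-1/g}.
\end{equation}

All constants in this appendix are absolute, and we may assume that $T$ is large. Set
\[
\ell=28,\qquad g=16\ell=448,\qquad M=T^{1/2},\qquad \mu=T^{-10^{-5}},\qquad H=T^{1/100}.
\]
With $Z=\lceil T^{1/(40g)}\rceil$, define three lengths:
\[
\delta=Z^{-80}\asymp T^{-2/g},\qquad
\rho=Z^{-8g}\asymp T^{-1/5},\qquad
\eta=Z^{-10g}\asymp T^{-1/4}.
\]
These choices give
\begin{equation}\label{eq:params}
\mu=o(T^{-3\ell\varepsilon}),\quad \delta=o(\mu),\quad HZ^{-g}=o(\mu),\quad H^{-1/g}=o(\mu^2).
\end{equation}
Separation gives $|A|,|B|\le CM$. Suppose, for a contradiction, that the matrix has norm at least $T^{-\varepsilon}M$.

\subsection{Many phases correlate with one sequence}

The matrix entries are unimodular. By the singular vector equations and Cauchy--Schwarz, its leading unit singular vectors have entries $O(T^\varepsilon M^{-1/2})$. Rescaling them yields numbers $|\beta_b|\le1$ with
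\[
\sum_{a\in A}\Bigl|\sum_{b\in B}\beta_be(T\Phi(a-b))\Bigr|\ge cT^{-3\varepsilon}M^2.
\]
For $\bb=(b_1,\dots,b_\ell)\in B^\ell$, write $b_i=(y_i,s_i)$ and put
\[
P_{\bb}(z)=T\sum_{i=1}^\ell\Phi(z-b_i).
\]
Apply H\"older's inequality with exponent $\ell$. Write the modulus of each $\ell$th power as that power times a unimodular number $\omega_a$, and expand. This gives
\[
\sum_{\bb\in B^\ell}\Bigl|\sum_{a\in A}\omega_ae(P_{\bb}(a))\Bigr|\ge cT^{-3\ell\varepsilon}M^{\ell+1}.
\]
Each inner sum is $O(M)$. By \eqref{eq:params}, at least $2\mu M^\ell$ tuples therefore satisfy
\begin{equation}\label{eq:correlate}
\Bigl|\sum_{a\in A}\omega_ae(P_{\bb}(a))\Bigr|\ge2\mu M.
\end{equation}
A horizontal strip of height $2\delta$ contains $O(\delta M)$ points of $B$. After discarding $O(\delta M^\ell)$ tuples, we retain a set $\cG$ of at least $\mu M^\ell$ tuples satisfying \eqref{eq:correlate} and
\begin{equation}\label{eq:poles}
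|s_i-s_j|\ge\delta\qquad(i\ne j).
\end{equation}

\subsection{A common chain of squares}

Partition $U$ into nested squares of sides $Z^{-j}$, $80\le j\le8g$, assigning boundary points consistently. Call such a square $V$ \emph{good} for $\bb$ if
\begin{equation}\label{eq:good}
\Bigl|\sum_{a\in A\cap V}\omega_ae(P_{\bb}(a))\Bigr|\ge\mu M|V|.
\end{equation}
Fix $\bb\in\cG$. The maximal squares that are not good are disjoint, so together they contribute at most $\mu M$ to \eqref{eq:correlate}. Their complement is a union of squares of side $\rho$ that are good and have only good ancestors. Each of these squares contains $O(M\rho^2)$ points of $A$. Their total area is therefore at least $c\mu$.

Averaging over the squares of side $\rho$, we find a chain
\[
V_0\subset V_1\subset\dots\subset V_J,\qquad J=8g-80,
\]
all of whose members are good for each of at least $c\mu^2M^\ell$ tuples of $\cG$. Here $V_j$ has side $\rho Z^j$, so $V_J$ has side $\delta$. We keep only these tuples.

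\subsection{Agreement on the smallest square}

The derivatives of $P_{\bb}$ of order at most $g+1$ are $O(T)$ on $U$. Let $\widetilde P_{\bb}$ be its Taylor polynomial of degree $g$ at the center of $V_0$. Then
\begin{equation}\label{eq:taylor}
|P_{\bb}-\widetilde P_{\bb}|\le CT\delta^{g+1}\le C/T\qquad\text{on }V_J.
\end{equation}
For $1\le l\le4$, round each of the $l+1$ derivatives of order $l$ at this center to a multiple of $T^{l/5}$. The number of possible outcomes is at most
\[
C\prod_{l=1}^4T^{(1-l/5)(l+1)}=CT^6.
\]
For two tuples with the same outcome, the difference of the phases has oscillation $O(1)$ on $V_0$, since $T\rho^5=O(1)$. Hence there is a set $\cG_0$ of at least $c\mu^2T^{-6}M^\ell$ tuples for which the following holds with $j=0$:
\begin{equation}\label{eq:agree}
\osc_{V_j}(\widetilde P_{\bb}-\widetilde P_{\bb'})\le2H\qquad\text{for all }\bb,\bb'\in\cG_j.
\end{equation}

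\subsection{Propagation through the scales}

Assume \eqref{eq:agree} for some $j<J$. We construct $\cG_{j+1}\subset\cG_j$ satisfying \eqref{eq:agree} at level $j+1$, with $|\cG_{j+1}|\ge c\mu^2|\cG_j|$.

Write $V=V_{j+1}$ and fix $\bb^*\in\cG_j$. Rescale $V_j$ to a unit square and use equivalence of norms on polynomials of degree at most $g$, modulo constants. This gives
\[
|\nabla(\widetilde P_{\bb}-\widetilde P_{\bb^*})|\le CHZ^g/\rho\qquad\text{on }V,\quad \bb\in\cG_j.
\]
Divide $V$ into cells of side $\eta$. On each cell, $f_{\bb}=e(\widetilde P_{\bb}-\widetilde P_{\bb^*})$ varies by at most $CHZ^g\eta/\rho=CHZ^{-g}=o(\mu)$.

Let $\psi$ be the step function whose value on a cell is the sum of $\omega_ae(\widetilde P_{\bb^*}(a))$ over the points of $A$ in that cell. Separation gives $|\psi|\le C$. From \eqref{eq:good}, \eqref{eq:taylor}, and $\eta^2M\asymp1$, we obtain
\begin{equation}\label{eq:integral}
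\Bigl|\frac1{|V|}\int_V\psi f_{\bb}\Bigr|\ge c\mu\qquad(\bb\in\cG_j).
\end{equation}

Choose a maximal list $\bb^1,\dots,\bb^m\in\cG_j$ whose polynomials have pairwise differences of oscillation greater than $H$ on $V$. Sum \eqref{eq:integral} over the list, with unimodular factors $\upsilon_i$ aligning the integrals. Cauchy--Schwarz and \eqref{eq:vdc} give
\[
(c\mu m)^2\le\frac{C}{|V|}\int_V\Bigl|\sum_{i=1}^m\upsilon_if_{\bb^i}\Bigr|^2\le C(m+m^2H^{-1/g}).
\]
By \eqref{eq:params}, $m\le C\mu^{-2}$. By maximality, every polynomial from $\cG_j$ is within oscillation $H$ of one on the list. Assign each tuple to such a member, and let $\cG_{j+1}$ be the largest class. This completes the induction. In particular,
\begin{equation}\label{eq:many}
|\cG_J|\ge c\mu^{2+2J}T^{-6}M^\ell\ge cT^{-6.1}M^\ell.
\end{equation}

\subsection{The phases determine their poles}

Fix $\bb\in\cG_J$, and let $\bb'\in\cG_J$ have second coordinates $s_i'$. By \eqref{eq:taylor} and \eqref{eq:agree}, $\osc_{V_J}(P_{\bb}-P_{\bb'})\le3H$. For fixed $t$, this difference is a quadratic polynomial in $x$ with leading coefficient $-T\varphi(t)/4$, where
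\[
\varphi(t)=\sum_{i=1}^\ell\frac1{t-s_i}-\sum_{i=1}^\ell\frac1{t-s_i'}.
\]
A second difference in $x$ shows that $|\varphi|\le CHT^{-1}\delta^{-2}$ on an interval of length $\delta$.

The function $\mathcal N(t)=\varphi(t)\prod_i(t-s_i)(t-s_i')$ is a polynomial of degree at most $2\ell-1$. Extrapolating from that interval gives $|\mathcal N|\le CHT^{-1}\delta^{-2\ell-1}$ on $[-100,100]$. On the other hand,
\[
|\mathcal N(s_l')|=\prod_i|s_l'-s_i|\prod_{i\ne l}|s_l'-s_i'|
\ge c\,\delta^{2\ell-2}\min_i|s_l'-s_i|,
\]
because both tuples satisfy \eqref{eq:poles}. Consequently
\[
\min_i|s_l'-s_i|\le CHT^{-1}\delta^{-4\ell}\le CHT^{-1/2}\le T^{-1/4}.
\]
Every $b_l'$ thus lies in one of $\ell$ fixed strips of height $2T^{-1/4}$. These strips contain $O(T^{1/4})$ points of $B$. Hence
\[
|\cG_J|\le CT^{\ell/4}=CT^{-7}M^\ell.
\]
This contradicts \eqref{eq:many} for large $T$ and proves Proposition~\ref{prop:bilinear}. \qed

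\section{Proof of stable identification}\label{app:stable}

\subsection{Off-diagonal Gram matrices}

\begin{lem}\label{lem:gram}
For $h\in C_c^\infty(0,1)$ and $\tau>0$ there is a constant $C_{h,\tau}$ with the following property. Let $\Delta\ge C_{h,\tau}L_*^{3/2-\varepsilon}$. Let $(p_j)$ and $(q_j)$ be families in $\Omega$, indexed by the same set of size at most $2L$, such that
\[
|p_j-q_j|\le\Delta,\qquad
|p_i-p_j|,\ |q_i-q_j|,\ |q_i-p_j|\ge\Delta/4\quad(i\ne j).
\]
Then the matrix with zero diagonal and off-diagonal entries $J_h(q_i-p_j)$ has norm at most $\tau$.
\end{lem}

\begin{proof}
Constants may depend on $h$, and we may assume $\Delta\ge8$. Write $z=(x,t)=q_i-p_j$. Take a smooth partition of unity
\[
1=\chi_0(t)+\sum_{R=4\Delta,\,8\Delta,\,\dots}\chi(t/R),
\]
with $\chi_0$ supported in $|t|\le4\Delta$ and a fixed $\chi$ supported in $\frac12\le|t|\le2$. Split the matrix accordingly.

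In the piece with $\chi_0$, each row and column has $O(1)$ entries with $|z|\le20\Delta$, each of size $O(\Delta^{-1/2})$. The other entries obey \eqref{eq:nonstat}. Schur's test bounds this piece by $C\Delta^{-1/2}$.

Let $\mathbf E_R$ be the piece at scale $R$. It vanishes for $R>2F$. Its cutoff vanishes when $i=j$, so the restriction $i\ne j$ can be dropped. We claim that
\begin{equation}\label{eq:dyadic}
\|\mathbf E_R\|\le C\min\bigl\{LR^{-1/2},\ R^{-\varepsilon}(1+R^{3/2}\Delta^{-2})\bigr\}.
\end{equation}
The first bound holds because the entries are $O(R^{-1/2})$.

For the second, Lemma~\ref{lem:scalar} writes each entry as $R^{-1/2}\vartheta(z/R)e(\Phi(z))$ plus an error. Here $\vartheta$ is a fixed smooth function supported in $|x|\le4$, $\frac12\le|t|\le2$. The error is $O(R^{-3/2})$ for $|z|\le10R$ and $O(|z|^{-3})$ otherwise. By Schur's test, the error matrix has norm $O(R^{1/2}\Delta^{-2})$, which is acceptable.

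Tile the plane by squares of side $T=R/10$. In the main term, each square interacts with $O(1)$ squares, all at vertical distance at least $3T$. It suffices to treat one interacting pair. Fourier inversion expresses $\vartheta((q_i-p_j)/R)$ as an integral of products of a unimodular row factor and a unimodular column factor. So this amplitude costs only the constant $\|\widehat\vartheta\|_{L^1}$.

Translate the two squares and divide by $T$. Since $\Phi$ is homogeneous of degree one, we obtain the phase and geometry of Proposition~\ref{prop:bilinear}, with two $\Delta/(4T)$-separated sets. Greedy coloring splits each set into $m=O(1+T^{3/2}\Delta^{-2})$ subsets that are $T^{-1/4}$-separated. An $m\times m$ block matrix has norm at most $m$ times the largest block norm. Proposition~\ref{prop:bilinear} now gives \eqref{eq:dyadic}.

Let $Y\ge2$. Use the second bound in \eqref{eq:dyadic} for $R\le YL^2$ and the first for larger $R$. Since only $R\le2F$ occurs, the whole matrix has norm at most
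\[
C\Delta^{-\varepsilon}+C(YL_*^2)^{3/2-\varepsilon}\Delta^{-2}+CY^{-1/2}.
\]
Choose $Y$ large, and then $C_{h,\tau}$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Use the pairing in \eqref{eq:err}. There are at most $2L$ pairs, and points in different pairs are at least $\Delta/2$ apart. Put
\[
\mathbf f_j=c_j\ba_{p_j}-c_j'\ba_{p_j'},\qquad d_j=\min\{1,|p_j-p_j'|\}.
\]

\paragraph{One pair:}
Projecting orthogonally to $\ba_{p_j}$ and using \eqref{eq:peak}, we get
\[
\|\mathbf f_j\|_w\ge|c_j'|\bigl(1-|K(p_j-p_j')|^2\bigr)^{1/2}\ge c|c_j'|d_j.
\]
Also $\|\ba_{p_j}-\ba_{p_j'}\|_w\le Cd_j$, so $|c_j-c_j'|\le\|\mathbf f_j\|_w+C|c_j'|d_j$. Together these give
\begin{equation}\label{eq:local}
\|\mathbf f_j\|_w\ge cE_j.
\end{equation}

\paragraph{Different pairs:}
Each $\mathbf f_j$ has a representation
\begin{equation}\label{eq:rep}
\mathbf f_j[n]=\sum_{l=0}^2\int_0^2g_{jl}(s)\,u_n^l\,\ba_{p_j(s)}[n]\,ds,\qquad |g_{jl}(s)|\le CE_j,
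\end{equation}
in which $p_j(s)$ lies on the segment $[p_j,p_j']$, within distance one of an endpoint.

Indeed, if $d_j=1$, then $|c_j|,|c_j'|\le E_j$, and we use one endpoint on each half of $[0,2]$. If $d_j<1$, we use the two terms of
\[
\mathbf f_j[n]=(c_j-c_j')\ba_{p_j}[n]
+2\pi\ii\,c_j'\int_0^1\bigl((p_j-p_j')\cdot\gamma_n\bigr)\,\ba_{p_j'+s(p_j-p_j')}[n]\,ds.
\]

For $\Delta\ge8$ and any $s,s'$, the families $(p_j(s))_j$ and $(p_j(s'))_j$ satisfy the geometric hypotheses of Lemma~\ref{lem:gram}. Insert \eqref{eq:rep} into $\langle\mathbf f_i,\mathbf f_j\rangle_w$. The resulting kernels are $J_h(p_i(s)-p_j(s'))/J_w(0)$, where $h(u)=u^lw(u)$ with $l\le4$, and $J_w(0)\asymp1$. Given $\tau>0$, Lemma~\ref{lem:gram} therefore shows that, for large enough $C_0$,
\[
\Bigl|\sum_{i\ne j}\langle\mathbf f_i,\mathbf f_j\rangle_w\Bigr|\le C\tau\sum_jE_j^2.
\]
Choose $\tau$ small and combine this with \eqref{eq:local}. We obtain
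\[
c\sum_jE_j^2\le\Bigl\|\sum_j\mathbf f_j\Bigr\|_w^2\le\frac CN\|\cF\nu-\cF\nu'\|_2^2,
\]
which is the theorem. \qed

\section{Proof of the plane-wave expansion}\label{app:plane}

By duality, it suffices to test the vectors in Lemma~\ref{lem:plane} against $\boldsymbol\zeta\in\C^N$ for which the entire function
\[
q(\xi)=\sum_{n=0}^{N-1}\zeta_ne(\xi u_n)
\]
satisfies $|q|\le1$ on $[-\alpha N,\alpha N]$.

\subsection{Growth away from the sector}

We first show that, for a constant $C_1$,
\begin{equation}\label{eq:growth}
|q(\xi_0+z)|\le3e^{C_1|z|}\qquad(\xi_0\in\R,\ |\xi_0|\le\alpha N/2,\ z\in\C).
\end{equation}
Put $\beta=\pi\alpha/2<\pi/4$. The function $q(\xi_0+N\phi/\pi)$ is a combination of $(\cos\phi+\ii\sin\phi)^{2n}$ with $n<N$. Hence
\[
q(\xi_0\pm N\phi/\pi)=P_0(\sin\phi)\pm\cos\phi\,P_1(\sin\phi)
\]
for an even polynomial $P_0$ and an odd polynomial $P_1$, both of degree at most $2N$. Adding and subtracting shows that $|P_0|\le1$ and $|P_1|\le\sqrt2$ on $[-\sin\beta,\sin\beta]$.

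By Bernstein's classical growth inequality, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded at $v\in\C$ by
\[
\bigl(|v|+\sqrt{1+|v|^2}\bigr)^n\le(1+2|v|)^n.
\]
For complex $\phi$ we have $|\cos\phi|\le e^{|\phi|}$ and $|\sin\phi|\le e^{|\phi|}-1$. Bernoulli's inequality gives
\[
1+\frac{2|\sin\phi|}{\sin\beta}\le\exp\Bigl(\frac{2|\phi|}{\sin\beta}\Bigr).
\]
Therefore $|q(\xi_0+N\phi/\pi)|\le3\exp((1+4N/\sin\beta)|\phi|)$. This proves \eqref{eq:growth} with $C_1=5\pi/\sin\beta$.

\subsection{The Fresnel contour}

Set $W=C_1+2$. Since $R\le F\le N^{1/2}$ and $N$ is large, $WR\le\alpha N/2$. Let $\Gamma$ consist of the segment $[-WR,WR]$ and the rays $\pm(WR+se^{\ii\pi/4})$, $s\ge0$, oriented from left to right. We have
\[
\frac{(\xi-x)^2}{4t}+\xi u=\frac{(\xi-x+2tu)^2}{4t}+xu-tu^2.
\]
Cauchy's theorem and the Gaussian integral give $\int_\Gamma G_p(\xi)e(\xi u)\,d\xi=e(xu-tu^2)$. Hence, for every integer $l\ge0$,
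\begin{equation}\label{eq:contour}
\sum_n\zeta_n(2\pi\ii u_n)^l\,\ba_p[n]=\int_\Gamma G_p(\xi)\,q^{(l)}(\xi)\,d\xi.
\end{equation}

On either ray, $\operatorname{Im}\bigl((\xi-x)^2\bigr)\ge\sqrt2(W-1)Rs$. Since $R/3\le t\le R$, it follows that
\[
|G_p(\xi)|\le CR^{-1/2}e^{-2(W-1)s}.
\]
By \eqref{eq:growth} with $\xi_0=\pm WR$, the rays contribute $O(R^{-1/2})$ to \eqref{eq:contour} when $l=0$. This proves \eqref{eq:plane}.

For $l\ge1$, Cauchy's estimate on circles of radius $l$ turns \eqref{eq:growth} into
\[
|q^{(l)}(\xi_0+z)|\le3e^{C_1l}e^{C_1|z|}.
\]
The segment has length $2WR$, and $|G_p|\le CR^{-1/2}$ on it. Thus \eqref{eq:contour} gives
\[
\bigl\|\bigl(u_n^l\,\ba_p[n]\bigr)_n\bigr\|_{\FF}\le CR^{1/2}e^{C_1l}\qquad(l\ge0).
\]
Take $\varrho=2e^{C_1}$. The $l$th Taylor coefficient of $g$ is at most $\varrho^{-l}\max_{|u|\le\varrho}|g|$ in modulus. Summing the Taylor series proves \eqref{eq:mult}. \qed

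\end{document}
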